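# FROM GRAM MATRICES TO FINITE-STEP CURVATURE LEAKAGE IN SAFE POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confining a constrained trust-region step to the span of the natural gradients costs nothing at first order. A recent theorem computes the next-order cost: an $O(\delta)$ displacement and an $O(\delta^{3/2})$ surrogate gap, each with an explicit leading term. Its proof differentiates two implicitly defined KKT branches and compares their sensitivity systems. We prove the full theorem by a more elementary route. Each solution is a linear combination of gradients, with coefficients given explicitly by their Gram matrix and the constraint offsets. Restriction to the subspace changes the gradients at first order but, by Pythagoras, changes their Gram matrix only at second order. The restricted solution is therefore the projection of the full one to the required accuracy, and both expansions follow. The argument uses no implicit-function theorem, no KKT Jacobian, and no differentiation in the radius.

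## 1 INTRODUCTION

Constrained policy optimization selects a step by minimizing a linearized reward loss under linearized cost constraints in a Fisher ball (Achiam et al., 2017). That problem has a solution in the span of the natural reward and cost gradients. With nonlinear surrogates, the best step generally leaves the span. The main theorem of Anonymous (n.d., Proposition 2), which we call the source paper, determines the direction of this *curvature leakage* and the reward lost by ignoring it.

The only earlier proof we know is the one in the source paper, which follows classical sensitivity analysis (Fiacco, 1976). It sets up equations for the motion of both solutions and all their multipliers, and then shows that most of this motion cancels. This suggests a question: *can the cancellation be seen without tracking either solution?*

It can, because a linear problem on a ball sees its gradients only through their inner products. This note contributes:

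- **A direct proof of the leakage theorem.** One explicit formula and one Pythagorean identity replace the sensitivity analysis. The hypotheses, leading constants, and error orders are those of the source paper, for any number of constraints.
- **The solution branches from the same formula.** The formula defines a contraction. Its fixed point is the solution branch, and is the unique global minimizer at small radius.

## 2 BACKGROUND

Fix a Fisher matrix $H\succ0$ on $\mathbb R^p$. Let $\widehat L_R(d)$ be the reward-loss surrogate and let $\widehat C_i(d)=c_i+\psi_i(d)$, $i=1,\dots,m$, be the cost residuals. Here $\widehat L_R$ and $\psi_i$ are $C^3$ near the origin, and $\psi_i(0)=0$. The update minimizes $\widehat L_R$ subject to $\widehat C_i\le0$ and $\frac12d^\top Hd\le\delta$.

Following the source paper, put $r=\sqrt{2\delta}$, $c_i=r\bar c_i$ with $\bar c_i$ fixed, and $d=rH^{-1/2}u$. On the closed Euclidean unit ball $\mathbb B$, the problem becomes

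$$
\begin{aligned}
\min_{u\in\mathbb B}\quad F_r(u)&:=\frac{\widehat L_R(d)-\widehat L_R(0)}{r}=a^\top u+\frac r2u^\top\widetilde G_Ru+r^2R_R(r,u)\\
\text{s.t.}\quad K_{i,r}(u)&:=\frac{\widehat C_i(d)}{r}=\bar c_i+h_i^\top u+\frac r2u^\top\widetilde G_iu+r^2R_i(r,u)\le0 .
\end{aligned}\tag{1}
$$

The vectors $a,h_i$ and matrices $\widetilde G_R,\widetilde G_i$ are the gradients and Hessians of the surrogates at the origin, in the coordinates $H^{1/2}d$. By Taylor's theorem, the remainders and their first two $u$-derivatives are bounded on $\mathbb B$, uniformly for small $r$. All $O(\cdot)$ terms below are uniform on $\mathbb B$ as $r\downarrow0$.

Let $P$ be the orthogonal projector onto $\mathcal U=\operatorname{span}\{a,h_1,\dots,h_m\}$. The *full* problem is Eq. (1). The *restricted* problem also requires $u\in\mathcal U$.

**Regularity assumption.** The problem at $r=0$ has a unique solution $u_0$, with $\|u_0\|=1$ and active set $J=\{j:\bar c_j+h_j^\top u_0=0\}$. The vectors $u_0$ and $h_j$, $j\in J$, are linearly independent (LICQ), and

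$$
a+\sum_{j\in J}\lambda_{0,j}h_j+\nu_0u_0=0,\qquad \lambda_{0,j}>0,\quad\nu_0>0.\tag{2}
$$

As in the source paper, the regular branches $u_F(r)$ and $u_S(r)$ are the solutions issuing from $(u_0,\lambda_0,\nu_0)$ of the active KKT system

$$
\Pi\Big(\nabla F_r(u)+\sum_{j\in J}\lambda_j\nabla K_{j,r}(u)\Big)+\nu u=0,\qquad K_{j,r}(u)=0\ \ (j\in J),\qquad\|u\|=1,\quad\nu>0,\tag{3}
$$

with $\Pi=I$ and $\Pi=P$, respectively.

## 3 METHODOLOGY

Section 3.1 solves the linear problem in terms of a Gram matrix. Section 3.2 states the leakage theorem and explains how the formula yields it. Appendix A contains the complete proofs.

### 3.1 GRAM FORM OF THE TANGENT SOLUTION

Collect the active tangent data as $A_0=[a,(h_j)_{j\in J}]$ and $e_0=(\bar c_j)_{j\in J}$.

**Lemma 1** (Gram formula)**.** *For $A=[q,B]$ near $A_0$ and $e$ near $e_0$, the system*

$$
q+B\lambda+\nu u=0,\qquad e+B^\top u=0,\qquad\|u\|=1,\quad\nu>0\tag{4}
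$$

*has exactly one solution. Its multipliers are smooth functions of $(A^\top A,e)$ alone. Consequently,*

$$
u=A\,\xi(A^\top A,e),\qquad \xi=-\frac1\nu\binom1\lambda,\tag{5}
$$

*where $\xi$ is Lipschitz near $(A_0^\top A_0,e_0)$.*

### 3.2 FINITE-STEP CURVATURE LEAKAGE

**Proposition 1** (Curvature leakage; Anonymous, n.d., Proposition 2)**.** *Under the regularity assumption, the branches $u_F$ and $u_S$ exist for small $r$. Put*

$$
\widetilde G_L=\widetilde G_R+\sum_{j\in J}\lambda_{0,j}\widetilde G_j,\qquad\ell_\perp=(I-P)\widetilde G_Lu_0 ,
$$

*and let $d_F=rH^{-1/2}u_F$ and $d_S=rH^{-1/2}u_S$. Then*

$$
u_F-u_S=-\frac r{\nu_0}\ell_\perp+O(r^2),\tag{6}
$$

$$
d_F-d_S=-\frac{2\delta}{\nu_0}H^{-1/2}\ell_\perp+O(\delta^{3/2}),\tag{7}
$$

$$
\widehat L_R(d_S)-\widehat L_R(d_F)=\frac{(2\delta)^{3/2}}{2\nu_0}\|\ell_\perp\|^2+O(\delta^2).\tag{8}
$$

A KKT point is also a KKT point of the problem linearized there, so Eq. (5) applies to both branches. If $A$ is the gradient matrix of the full branch, that of the restricted branch is $PA+O(r^2)$. The discarded part $E=(I-P)A$ is $O(r)$, and

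$$
(PA)^\top(PA)=A^\top A-E^\top E.\tag{9}
$$

The two branches thus use the same coefficients $\xi$ up to $O(r^2)$. Their difference is $E\xi+O(r^2)$, which is Eq. (6).

## 4 COMPARISON WITH THE SENSITIVITY PROOF

Table 1 sets the two arguments side by side.

Table 1: Ingredients of the two proofs.

| Task | Source paper, Appendix A.2 | This note |
|---|---|---|
| Use LICQ | Prove the bordered KKT Jacobian nonsingular | Solve Eq. (4) explicitly |
| Obtain the branches | Implicit-function theorem in $(u,\lambda,\nu)$ | Contraction in $u$ |
| Cancel the motion inside $\mathcal U$ | Differentiate the KKT systems in $r$, project, and invoke uniqueness for the restricted sensitivity system | Eq. (9) |
| Bound the $O(r^2)$ error | Taylor expansion of the implicit branches in $r$ | Included in the preceding step |
| Compute the gap | Expand the Lagrangian | The same idea, in one identity |

The main saving is in the third and fourth rows. No derivative of a solution or multiplier appears, so there is no need to prove that the branches are smooth, or even continuous, at positive $r$. The contraction serves only for existence and uniqueness: the proof of Eqs. (6)–(8) applies directly to any solutions of Eq. (3).

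## 5 CONCLUSION

Restriction to the tangent domain removes an orthogonal $O(r)$ component from each gradient, and inner products register that removal only at order $r^2$. The coefficients of the solution are therefore unchanged to first order. The leakage is the removed components combined with those coefficients.

## REPRODUCIBILITY STATEMENT

The note reports no experiments. Appendix A uses linear algebra, Taylor's theorem, and the contraction principle. It assumes no result from the cited papers.

## REFERENCES

Joshua Achiam, David Held, Aviv Tamar, and Pieter Abbeel. Constrained policy optimization. In *International Conference on Machine Learning*, volume 70, pp. 22–31, 2017.

Anonymous. From tangent geometry to finite-step curvature in safe policy optimization. Manuscript under review for ICLR 2027, n.d.

Anthony V. Fiacco. Sensitivity analysis for nonlinear programming using penalty methods. *Mathematical Programming*, 10:287–311, 1976.

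Joonyoung Lim and Younghwan Yoo. LOCU: Löwdin-orthogonalized constraint updates for multi-constraint policy optimization. arXiv:2610.26256, 2026.

François Pacaud. Sensitivity analysis for parametric nonlinear programming: A tutorial. arXiv:2504.15851, 2025.

Stephen M. Robinson. Strongly regular generalized equations. *Mathematics of Operations Research*, 5(1):43–62, 1980.

G. W. Stewart and Ji-guang Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

## A GEOMETRIC DERIVATIONS

### A.1 THE GRAM FORMULA

*Proof of Lemma 1.* By LICQ, $M=(B^\top B)^{-1}$ exists near $A_0$. The first two equations of (4) are equivalent to

$$
\lambda=M(\nu e-B^\top q),\qquad -\nu u=(q-BMB^\top q)+\nu BMe .
$$

The last two summands are orthogonal, so $\|u\|=1$ becomes

$$
\nu^2\,(1-e^\top Me)=q^\top q-q^\top BMB^\top q.\tag{A.1}
$$

The right side is the squared distance from $q$ to $\operatorname{range}B$. At $(A_0,e_0)$ it is positive by Eq. (2) and LICQ. Since $\nu_0$ solves Eq. (A.1) there, $1-e^\top Me$ is positive too. Both remain positive nearby, so Eq. (A.1) has exactly one positive root. The resulting formulas for $\nu$ and $\lambda$ are smooth in $e$ and in the blocks $q^\top q$, $B^\top q$, $B^\top B$ of $A^\top A$. If $J$ is empty, all terms containing $B$ or $e$ are omitted. ∎

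### A.2 PROOF OF THE LEAKAGE EXPANSIONS

*Proof of Proposition 1.* Let $u_F$ and $u_S$ solve Eq. (3) with $\Pi=I$ and $\Pi=P$. Their existence is proved in Appendix A.3.

**Linearization.** For $v\in\mathbb B$, the gradients and offsets of the problem linearized at $v$ are

$$
\begin{aligned}
A_r(v)&:=\big[\nabla F_r(v),(\nabla K_{j,r}(v))_{j\in J}\big]=A_0+r\big[\widetilde G_Rv,(\widetilde G_jv)_{j\in J}\big]+O(r^2),\\
e_r(v)&:=\big(K_{j,r}(v)-v^\top\nabla K_{j,r}(v)\big)_{j\in J}=e_0+O(r).
\end{aligned}\tag{A.2}
$$

Both maps are $O(r)$-Lipschitz in $v$, because the Hessians of $F_r$ and $K_{j,r}$ are $O(r)$ and the $j$th entry of $e_r$ has gradient $-\nabla^2K_{j,r}(v)\,v$.

System (3) is exactly system (4) with data $(\Pi A_r(u),e_r(u))$. Indeed, the stationarity equations coincide and force $u=\Pi u$, and then the constraint equations coincide. Since $\Pi A_0=A_0$, these data are within $O(r)$ of $(A_0,e_0)$. Lemma 1 therefore gives, for both branches,

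$$
(u,\lambda,\nu)=(u_0,\lambda_0,\nu_0)+O(r).\tag{A.3}
$$

**Displacement.** Write $A=A_r(u_F)$ and $e=e_r(u_F)$. By Eqs. (A.2) and (A.3),

$$
E:=(I-P)A=r(I-P)\big[\widetilde G_Ru_0,(\widetilde G_ju_0)_{j\in J}\big]+O(r^2).
$$

Since $u_S-u_F=O(r)$ and the data maps are $O(r)$-Lipschitz, the data of $u_S$ are $(PA,e)+O(r^2)$. The Gram matrix of $PA$ is $A^\top A-E^\top E=A^\top A+O(r^2)$. Hence Eq. (5) gives

$$
u_F=A\,\xi(A^\top A,e),\qquad u_S=PA\,\xi(A^\top A,e)+O(r^2).
$$

Subtract, and use $\xi(A^\top A,e)=-\nu_0^{-1}\binom1{\lambda_0}+O(r)$:

$$
u_F-u_S=-\frac1{\nu_0}E\binom1{\lambda_0}+O(r^2)=-\frac r{\nu_0}\ell_\perp+O(r^2).
$$

This is Eq. (6), and applying $rH^{-1/2}$ gives Eq. (7).

**Gap.** For a solution $(u,\lambda,\nu)$ of Eq. (3), the function $\Lambda=F_r+\sum_{j\in J}\lambda_jK_{j,r}$ has Hessian $O(r)$, with $\Lambda(u)=F_r(u)$ and $\Pi\nabla\Lambda(u)=-\nu u$. So for $v\in\mathbb B\cap\operatorname{range}\Pi$,

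$$
\Lambda(v)-F_r(u)=\nu\,(1-u^\top v)+O(r\|v-u\|^2).\tag{A.4}
$$

Take $\Pi=I$, $u=u_F$, and $v=u_S$. The active constraints vanish at $v$, and $1-u^\top v=\frac12\|v-u\|^2$ for unit vectors. Thus

$$
F_r(u_S)-F_r(u_F)=\Big(\frac{\nu_0}2+O(r)\Big)\|u_S-u_F\|^2=\frac{r^2}{2\nu_0}\|\ell_\perp\|^2+O(r^3).
$$

The surrogate gap is $r$ times this quantity, which proves Eq. (8). ∎

### A.3 EXISTENCE AND OPTIMALITY OF THE BRANCHES

Fix $\Pi\in\{I,P\}$. For small $r$, send $v\in\mathbb B$ to the unit vector that Lemma 1 assigns to the data $(\Pi A_r(v),e_r(v))$. This self-map of $\mathbb B$ is $O(r)$-Lipschitz, so it has exactly one fixed point. By the linearization step, its fixed points correspond exactly to the solutions of Eq. (3). That system therefore has a unique solution $(u,\lambda,\nu)$. By Eq. (A.3), this solution tends to $(u_0,\lambda_0,\nu_0)$, its multipliers are positive, and the constraints outside $J$ remain strictly satisfied. It is the regular branch.

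For any feasible $v\in\mathbb B\cap\operatorname{range}\Pi$, we have $F_r(v)\ge\Lambda(v)$ and $1-u^\top v\ge\frac12\|v-u\|^2$. Equation (A.4) then gives

$$
F_r(v)-F_r(u)\ge\frac{\nu_0}{4}\|v-u\|^2
$$

for small $r$. So $u$ is the unique global minimizer of its problem. ∎

## B RELATED WORK

**Curvature leakage.** Proposition 1, the scaling in Eq. (1), and the vector $\ell_\perp$ are due to Anonymous (n.d.). Evaluating the gap through the Lagrangian of the full branch is also their idea, and Eq. (A.4) is a compact form of their Eq. (A.8). The contribution here is the comparison of the two branches through their Gram matrices.

**Linearized constrained updates.** Lemma 1 is a standard calculation. The dual problem of Achiam et al. (2017) is already written in terms of Fisher inner products of the gradients, with an analytic solution for one constraint. Lim & Yoo (2026) build a multi-constraint update on the Fisher Gram matrix and perform the same active-set elimination in their Eqs. (25)–(26). Both works linearize at the current policy to compute a step. We linearize at the two nonlinear solutions to compare them.

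**Sensitivity and perturbation theory.** Differentiating a regular KKT system is the method of Fiacco (1976), surveyed by Pacaud (2025). Obtaining a solution as a fixed point of the solution map of a linearized problem, as in Appendix A.3, is a classical device used by Robinson (1980). That an orthogonal perturbation enters a Gram matrix only quadratically is familiar from matrix perturbation theory (see, e.g., Stewart & Sun, 1990).
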